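# Systems of variational inequalities with repeated operators: a complexity trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite systems of variational inequalities, monotone inclusions and nonexpansive operator equations in a real Hilbert space. The equations are coupled by fixed scalar coefficients, and one mapping or one convex set may occur several times. The task is to find an $\varepsilon$-solution in a given ball that contains a solution, and only operator evaluations are counted. We prove that every such system has one of three types, determined by a copositivity condition. For deterministic methods and small fixed $\varepsilon$, the worst-case cost in $\mathbf R^n$ is accordingly bounded, linear in $n$ up to a logarithm, or exponential in $n$. For the first type, a hybrid projection method has cost polynomial in $1/\varepsilon$ in every Hilbert space, and its outputs converge strongly. All three types occur among systems that never have more than one solution, and recognizing the first type is NP-hard. As an application, we determine the type of Verma's system with an inverse strongly monotone mapping for all positive parameters.

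**Mathematics Subject Classification:** Primary 49J40; Secondary 47H09, 65K15, 68Q17.

**Keywords:** systems of variational inequalities, repeated operators, oracle complexity, copositive matrices, strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $C\subset H$, we write $P_C$ for the metric projection and $N_C$ for the normal cone. The variational inequality for a mapping $A$ asks for a point $x$ with $-Ax\in N_C(x)$. Ceng, Wang and Yao [2] coupled two such inequalities:

$$y-x-\lambda_1A_1y\in N_C(x),\qquad x-y-\lambda_2A_2x\in N_C(y). \tag{1.1}$$

The case $A_1=A_2$ is due to Verma [3]. Ceng, Wong and Latif [1] sought a point $x$ that solves two systems (1.1), each with its own $y$, and is fixed by a strict pseudocontraction. They gave a strongly convergent extragradient method for bounded $C$ and inverse strongly monotone mappings, each parameter being less than twice the corresponding constant.

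Behind such results lies a general question: *which combinations of variational inequalities and fixed point problems can be solved by an efficient iteration?* Splitting methods cover large families with a monotone structure [4,5], and gain conditions cover some nonmonotone compositions [6]. For a single fixed point equation, the optimal rate is known in the nonexpansive case [7], and exponential lower bounds hold for expansive mappings [8]; see also [9]. These results do not classify systems in which an operator is used more than once. Yet the set $C$ occurs four times in the problem of [1], and the mapping $A$ occurs twice in Verma's system.

For a row vector $L\in\mathbf R^k$ and $z=(z^1,\dots,z^k)\in H^k$, put $Lz=\sum_jL^jz^j$. A *scheme* consists of row vectors $L_i,M_i$, $1\le i\le m$, and an equivalence relation $\sim$ on the indices, each class being marked *free* or *projective*. An *instance* consists of mappings $T_i:H\to H$ with $T_i=T_j$ for $i\sim j$. The mapping of a free class is any nonexpansive mapping. That of a projective class has the form $2P_C-I$. We consider the system

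$$T_i(L_iz)=M_iz,\qquad i=1,\dots,m, \tag{1.2}$$

with solution set $\Omega$ and residual $\operatorname{res}(z)=\max_i\|T_i(L_iz)-M_iz\|$.

Free classes describe $\hat\alpha$-inverse strongly monotone mappings through $T=I-2\hat\alpha A$, maximal monotone operators through $T=2(I+A)^{-1}-I$, and $\kappa$-strict pseudocontractions through $T=\kappa I+(1-\kappa)S$. A projective equation says that

$$U_iz\in N_C(X_iz),\qquad X_i=\tfrac12(L_i+M_i),\quad U_i=\tfrac12(L_i-M_i).$$

With each projective equation $i$ we always include its consequence $T_i(X_iz)=X_iz$, under an index $i'\sim i$. This changes neither $\Omega$ nor the residual.

**The task.** We are given $\varepsilon$ and a closed ball $\mathbb B$, with center $u$, that lies in the unit ball of $H^k$ and meets $\Omega$. We must return $z\in\mathbb B$ with $\operatorname{res}(z)\le\varepsilon$.

This is a finite-accuracy form of computing $P_\Omega u$. A *call* is one evaluation of one $T_i$, at any point. Let $N(n,\varepsilon)$ be the least worst-case number of calls of a deterministic method when $H=\mathbf R^n$. Our results are as follows.

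(a) For every scheme and small fixed $\varepsilon$, the quantity $N(n,\varepsilon)$ is bounded, of order $n$ up to a logarithm, or exponential in $n$. An explicit finite-dimensional condition decides which (Theorem 3.1).

(b) In the first case, one hybrid projection method works in every Hilbert space. Its cost is polynomial in $1/\varepsilon$, and its outputs converge strongly to $P_\Omega u$.

(c) Uniqueness of the solution does not imply tractability, and recognizing the first case is NP-hard (Theorem 3.2).

(d) Verma's system with an $\hat\alpha$-inverse strongly monotone mapping is in the first case if $1/\lambda_1+1/\lambda_2\ge1/\hat\alpha$, and in the third otherwise (Corollary 3.2).

Several ideas are borrowed. Weighted quadratic inequalities for interconnections, including repeated nonlinearities, come from robust control [10,11]. Gram matrices and operator interpolation are used as in performance estimation [12]. The methods use separating half-spaces in the spirit of [5], shrinking projections [13], and centers of gravity [14]. The lower bounds use resisting oracles [14].

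## 2. Preliminaries

Constants in $O(\cdot)$ depend only on the scheme. For $w=(x,y)$ and $w'=(x',y')$ in $H\times H$, put

$$[w,w']=\langle x,x'\rangle-\langle y,y'\rangle,\qquad q(w)=[w,w].$$

By Kirszbraun's theorem [15], a set of pairs lies on the graph of a nonexpansive mapping of $H$ if and only if $q\ge0$ on all its differences. For a probability vector $\alpha$, and likewise for a compactly supported probability measure,

$$\sum_i\alpha_iq(w-w_i)=q\Big(w-\sum_i\alpha_iw_i\Big)+\frac12\sum_{i,j}\alpha_i\alpha_jq(w_i-w_j). \tag{2.1}$$

Write $W_iz=(L_iz,M_iz)$. A tuple $z$, in any Hilbert space, is *admissible* if

$$q(W_iz-W_jz)\ge0\quad\text{whenever } i\sim j. \tag{2.2}$$

Every solution is admissible. A pair $i\sim j$ is *rigid* if equality holds in (2.2) for all admissible $z$. In particular, $(i,i)$ is rigid.

Condition (2.2) is linear in the Gram matrix $\Gamma(z)$. Let $V\subset\mathbf R^k$ be the sum of the ranges of all admissible Gram matrices. Then every admissible tuple lies in the subspace

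$$V\otimes H=\{z:Lz=0\text{ for all }L\perp V\}.$$

Adding finitely many Gram matrices, we obtain an admissible $z^\circ\in(\mathbf R^k)^k$ such that $\Gamma(z^\circ)$ has range $V$ and (2.2) is strict at $z^\circ$ for every nonrigid pair.

Let $\Delta$ be the compact set of probability vectors $\alpha\in\mathbf R^m$ whose supports consist of pairwise rigid indices. It contains the coordinate vectors $e_i$. For $\alpha\in\Delta$, put $W_\alpha=(L_\alpha,M_\alpha)=\sum_i\alpha_iW_i$, and let $T_\alpha$ be the mapping of the supporting class. By (2.1),

$$\sum_i\alpha_iq(w-W_iz)=q(w-W_\alpha z)\quad\text{for admissible }z. \tag{2.3}$$

Taking $w=(L_\alpha z,T_\alpha L_\alpha z)$ shows that every solution satisfies the additional equations

$$T_\alpha(L_\alpha z)=M_\alpha z,\qquad\alpha\in\Delta. \tag{2.4}$$

**Definition 2.1.** For $\zeta\in V\otimes H$, put $b_{ij}=[W_i\zeta,W_j\zeta]$. Given $\delta\in[0,1]$, we call $\zeta$ a *$\delta$-obstruction* if $b_{ii}>0$ for some $i$ and

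$$\sum_{i,j}\alpha_i\alpha_j\big(b_{ij}-\delta|b_{ij}|\big)\ge0\quad\text{for all }\alpha\in\Delta. \tag{2.5}$$

Here $H$ is arbitrary, although $H=\mathbf R^k$ suffices. A scheme has *type I* if it has no $0$-obstruction, *type III* if it has a $\delta$-obstruction for some $\delta>0$, and *type II* otherwise.

For $\delta=0$, condition (2.5) says that $(b_{ij})$ is copositive on every pairwise rigid set of indices. It implies

$$b_{ij}\ge0\quad\text{if }(i,j)\text{ is rigid and }b_{jj}=0. \tag{2.6}$$

The first lemma is a form of a theorem of Martínez-Legaz and Svaiter [16]. We include a proof.

**Lemma 2.1.** *Let $E$ be a Euclidean space and $\{(w_a,\sigma_a)\}$ a nonempty compact subset of $(E\times E)\times\mathbf R$, with $w_a=(x_a,y_a)$. Suppose that*

$$Q(\mu):=\int\sigma_a\,d\mu+\frac12\iint q(w_a-w_b)\,d\mu\,d\mu\ge0$$

*for all probability measures $\mu$ on this set. Call $w$ compatible if $q(w-w_a)+\sigma_a\ge0$ for all $a$. Then, for every $x\in E$,*

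$$\max_y\min_a\big\{q((x,y)-w_a)+\sigma_a\big\}=\min_\mu\Big\{Q(\mu)+\Big\|x-\int x_a\,d\mu\Big\|^2\Big\}. \tag{2.7}$$

*Moreover, each compatible pair lies on the graph of a nonexpansive mapping of $E$ all of whose graph points are compatible.*

*Proof.* Formula (2.7) follows from the minimax theorem and (2.1). The maximum is attained by coercivity. If we adjoin a compatible $w$ with $\sigma=0$ and give it mass $s$, the new value of $Q$ is

$$(1-s)^2Q(\mu)+s(1-s)\int\big(q(w-w_a)+\sigma_a\big)\,d\mu\ge0.$$

Thus, starting with the prescribed pair, we can use (2.7) to adjoin pairs successively over a countable dense subset of $E$. They define a nonexpansive mapping, which we extend by continuity. □

**Lemma 2.2.** *Let $K\subset\mathbf R^d$ be a convex body with centroid $z$, and let $z^*\in K$ and $\tau>0$. Let $\varphi$ be affine with $\varphi(z^*)\le\tau$ and $\varphi(z)\ge-\tau$. If $\varphi(z)>2\tau$, or if the oscillation of $\varphi$ on $K$ exceeds $12d^2\tau$, then $K\cap\{\varphi\le2\tau\}$ has at most $5/6$ of the volume of $K$.*

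*Proof.* Every half-space containing $z$ contains at least $1/3$ of the volume [17]. This settles the first case. In the second, the classical inclusion $z-K\subset d(K-z)$ shows that $\max_K\varphi-\varphi(z)$ is at least $1/(d+1)$ of the oscillation, and so exceeds $6d\tau$. The homothety of ratio $1-1/(2d)$ about a maximizer maps $K\cap\{\varphi\ge\varphi(z)\}$ into $K\cap\{\varphi>2\tau\}$. It multiplies volumes by at least $1/2$. □

For $J\subset\{1,\dots,m\}$, let $\mathcal Y_J$ be the convex cone of Gram matrices of those $\zeta\in V\otimes\mathbf R^k$ that satisfy

$$q(W_\alpha\zeta)\ge0\ \ (\alpha\in\Delta),\qquad q(W_i\zeta)\le0\ \ (i\in J).$$

We regard $q(W_\alpha\zeta)$ as a linear function $q_\alpha$ of $\Gamma(\zeta)$.

**Lemma 2.3.** *Fix $J$ and a finite set $F\subset\Delta$ such that $q_\alpha$ vanishes on $\mathcal Y_J$ for $\alpha\in F$. For $0<\eta\le1/2$, there are $O(1)$ points $\beta\in\Delta$ and weights $\lambda_\beta\ge0$, with $\lambda_\beta\ge1$ on $F$ and $\sum\lambda_\beta\le\Lambda=\eta^{-O(1)}$, such that*

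$$\sum_\beta\lambda_\beta q(W_\beta\zeta)\le\eta\|\zeta\|^2+\Lambda\max\big(\{0\}\cup\{q(W_i\zeta):i\in J\}\big),\qquad\zeta\in V\otimes H.$$

*Proof.* Let $\mathcal T$ be the set of positive semidefinite matrices with range in $V$ and trace at most $1$. Let $\mathcal H$ be the convex hull of the linear functions $0$, $-q_\beta$ ($\beta\in\Delta$) and $q_{e_i}$ ($i\in J$). Put $f=\sum_{\alpha\in F}q_\alpha$ and $v=\max_{h\in\mathcal H}h$.

These functions are continuous and semialgebraic on the compact set $\mathcal T$, and $f$ vanishes wherever $v$ does. The Łojasiewicz inequality [18, Corollary 2.6.7] therefore gives $|f|^r\le cv$ for some $r\ge1$ and $c>0$. Hence $f\le\eta+c\eta^{1-r}v$ on $\mathcal T$. By the minimax theorem, a single $h\in\mathcal H$ satisfies $f\le\eta+c\eta^{1-r}h$ on $\mathcal T$. By Carathéodory's theorem, $h$ involves at most $k^2+1$ generators. Rearranging and using homogeneity proves the lemma. □

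## 3. Complexity and strong convergence theorems

**Theorem 3.1.** *For every scheme there are $c,\varepsilon_0,n_0>0$ such that the following statements hold for $0<\varepsilon\le1/2$.*

*(i) For type I, method (3.2) below performs the task in any real Hilbert space with $\varepsilon^{-O(1)}$ calls. The set $\Omega$ is closed and convex, and the outputs converge strongly to $P_\Omega u$ as $\varepsilon\to0$.*

*(ii) For types I and II, $N(n,\varepsilon)=O(n\log(n/\varepsilon))$. For type II, $N(n,\varepsilon)\ge cn$ when $\varepsilon\le\varepsilon_0$ and $n\ge n_0$.*

*(iii) For type III, $\exp(cn)\le N(n,\varepsilon)\le\varepsilon^{-O(n)}$ when $\varepsilon\le\varepsilon_0$ and $n\ge n_0$. This lower bound also holds for randomized methods with success probability at least $1/2$.*

*Proof.* Let $\mu_0\ge1$ bound all $\|L_i\|$ and $\|M_i\|$. The residual is $2\mu_0$-Lipschitz, so testing a net of $\mathbb B$ gives the upper bound in (iii). We prove the remaining assertions in eight steps.

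**Step 1.** *A hybrid projection method for type I.*

Put $K_0=\mathbb B\cap(V\otimes H)$ and take weights from Lemma 2.3. At $z\in K_0$, we compute with $O(1)$ calls

$$w_\beta=(L_\beta z,T_\beta L_\beta z),\qquad r_\beta=T_\beta L_\beta z-M_\beta z,$$

$$E(z)=\sum_\beta\lambda_\beta\|r_\beta\|^2,\qquad g(z)=\sum_\beta\lambda_\beta M_\beta^{\mathsf T}r_\beta\in H^k.$$

Let $z^*\in\Omega\cap\mathbb B$, and suppose that $q(W_i(z-z^*))\le\eta/\Lambda$ for $i\in J$. We have

$$q(w_\beta-W_\beta z^*)=q(W_\beta(z-z^*))-2\langle r_\beta,M_\beta(z-z^*)\rangle-\|r_\beta\|^2.$$

Since $\|z-z^*\|\le2$, Lemma 2.3 gives

$$E(z)+\sum_\beta\lambda_\beta q(w_\beta-W_\beta z^*)\le5\eta+2\langle g(z),z^*-z\rangle. \tag{3.1}$$

Every term on the left is nonnegative, by (2.4).

For type I we may take $J=\emptyset$, $F=\{e_1,\dots,e_m\}$ and $\eta=\varepsilon^2/10$. Iterate

$$\begin{cases}z_j=P_{K_j}u,\\ K_{j+1}=\{z\in K_j:\langle g(z_j),z_j-z\rangle\ge E(z_j)/4\},\end{cases} \tag{3.2}$$

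and return the first $z_j$ with $E(z_j)\le\varepsilon^2$. Its residual is at most $\varepsilon$.

Until the method stops, (3.1) gives $\Omega\cap\mathbb B\subset K_{j+1}$. Hence every iterate satisfies $\|z_j-u\|\le\operatorname{dist}(u,\Omega)\le1$. Since $\|g\|\le\mu_0\sqrt{\Lambda E}$,

$$\|z_{j+1}-u\|^2-\|z_j-u\|^2\ge\|z_{j+1}-z_j\|^2\ge\frac{\varepsilon^2}{16\mu_0^2\Lambda}.$$

The method therefore stops after $\varepsilon^{-O(1)}$ calls.

**Step 2.** *Convexity and strong convergence.*

Suppose that the scheme is not of type III. We claim that $q(W_i(z-z'))\to0$ for every $i$ when $z,z'$ stay bounded and their residuals tend to zero. Otherwise, a limit of joint Gram matrices gives admissible tuples $y,y'$ with $q(W_iy-W_jy')\ge0$ for all $i\sim j$, and with $q(W_i(y-y'))>0$ for some $i$. For a rigid pair,

$$2[W_i(y-y'),W_j(y-y')]=q(W_iy-W_jy')+q(W_jy-W_iy')\ge0. \tag{3.3}$$

Thus $y-y'$ is a $1$-obstruction, a contradiction.

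The parallelogram law gives, for nonexpansive $T$,

$$\Big\|T\Big(\frac{x+x'}2\Big)-\frac{Tx+Tx'}2\Big\|^2\le\frac14\big(\|x-x'\|^2-\|Tx-Tx'\|^2\big).$$

Hence $\operatorname{res}((z+z')/2)\to0$ as well. In particular, the closed set $\Omega$ is convex.

Let $R_0=\lim_{\eta\downarrow0}\operatorname{dist}(u,\{\operatorname{res}\le\eta\})$. By the midpoint property and the parallelogram law, every sequence with $\operatorname{res}(z_\nu)\to0$ and $\limsup\|z_\nu-u\|\le R_0$ is Cauchy. Such sequences exist, so $R_0=\operatorname{dist}(u,\Omega)$ and they all converge to $P_\Omega u$. This applies to the outputs of (3.2) and proves (i).

**Step 3.** *The upper bound in (ii).*

We first construct distinct indices $i_1,\dots,i_l$ and points $\alpha^1,\dots,\alpha^l\in\Delta$, where $l\ge0$. With $J_j=\{i_1,\dots,i_j\}$, they will satisfy:

- $\alpha^j_{i_j}>0$, and $q_{\alpha^j}$ vanishes on $\mathcal Y_{J_{j-1}}$;
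- every $q_{e_i}$ vanishes on $\mathcal Y_{J_l}$.

Given $J_{j-1}$, choose $\Gamma(\zeta)$ in the relative interior of $\mathcal Y_{J_{j-1}}$. Any $q_\alpha$ that vanishes there vanishes on the whole cone. Put $P=\{i:b_{ii}>0\}$, which is disjoint from $J_{j-1}$. If $P$ is empty, stop. Otherwise some $\alpha\in\Delta$ supported in $P$ has $q(W_\alpha\zeta)=0$. Indeed, if none did, compactness and (2.6) would make $\zeta$ a $\delta$-obstruction for small $\delta>0$. Take this $\alpha$ as $\alpha^j$, and choose $i_j$ in its support.

Now let $H=\mathbf R^n$ and fix $z^*\in\Omega\cap\mathbb B$. Let $d\le kn$ be the dimension of $K_0$; the case $d=0$ is trivial. The method maintains a convex body $K\subset K_0$ containing $z^*$, initially $K_0$. To *cut* means to replace $K$ by $K\cap\{\varphi\le2\tau\}$, as in Lemma 2.2.

There are $l+1$ phases. Phase $j$ uses Lemma 2.3 with $J=J_{j-1}$, a tolerance $\eta_j$ and the resulting bound $\Lambda_j$. We take $F=\{\alpha^j\}$ for $j\le l$, and $F=\{e_1,\dots,e_m\}$ for $j=l+1$. The tolerances will ensure that, throughout phase $j$,

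$$q(W_i(z'-z''))\le\eta_j/\Lambda_j\qquad(z',z''\in K,\ i\in J_{j-1}). \tag{3.4}$$

A round starts at the centroid $z$ of $K$. By (3.1), the function $\varphi=\langle g(z),z-\cdot\,\rangle$ satisfies $\varphi(z^*)\le3\eta_j$. If its oscillation on $K$ exceeds $36d^2\eta_j$, cut with $\tau=3\eta_j$ and start a new round. Otherwise (3.1) gives

$$E(z)+\sum_\beta\lambda_\beta q(w_\beta-W_\beta z^*)\le s^2,\qquad s=9d\sqrt{\eta_j}. \tag{3.5}$$

In the last phase we take $\eta_{l+1}=(\varepsilon/(9d))^2$ and return $z$ at this point.

In an earlier phase, write $\alpha=\alpha^j$ and $i=i_j$. Choose $\xi\in K-K$ maximizing $q(W_i\xi)$. End the phase if

$$q(W_i\xi)\le96m\mu_0d^2s/\alpha_i. \tag{3.6}$$

Otherwise put $h=L_i\xi/\|L_i\xi\|$ and evaluate $T_\alpha$ at the extra point $L_\alpha z+sh$. Write the resulting graph point as $w_\alpha+s(h,h')$, so that $\|h'\|\le1$. For $a$ in the support of $\alpha$, define

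$$\varphi_a(y)=\alpha_a[(h,h'),W_ay-w_\alpha].$$

By (2.3) and (3.5), $\alpha_aq(w_\alpha-W_az^*)\le s^2$. Expanding $q(w_\alpha+s(h,h')-W_az^*)\ge0$ therefore gives $\varphi_a(z^*)\le s$. Also,

$$\sum_a\varphi_a(z)=\langle h',r_\alpha\rangle\ge-s.$$

If some $\varphi_a(z)>2s$, cut with $\varphi_a$ and $\tau=s$. If not, then $\varphi_i(z)\ge-2ms$, and the oscillation of $\varphi_i$ is at least

$$\alpha_i(\|L_i\xi\|-\|M_i\xi\|)\ge\frac{\alpha_iq(W_i\xi)}{4\mu_0}>24md^2s.$$

So we cut with $\varphi_i$ and $\tau=2ms$. In either case a new round begins.

The bound (3.6) persists as $K$ shrinks. We can therefore choose $\eta_l,\dots,\eta_1$, in this order, so that (3.4) holds and every $\eta_j\ge(\varepsilon/n)^{O(1)}$. All cutting functions have Lipschitz constants at most $(n/\varepsilon)^{O(1)}$, since $\|r_\beta\|\le4\mu_0$. Each cut holds at $z^*$ with margin at least $\tau$. Consequently $K$ always contains $z^*+\rho(K_0-z^*)$ for some $\rho\ge(\varepsilon/n)^{O(1)}$. By Lemma 2.2 there are $O(d\log(1/\rho))$ cuts. Each round costs $O(1)$ calls and either cuts or ends a phase, which proves the bound.

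**Step 4.** *A family of hidden solutions.*

For the lower bounds, let $\zeta\in V\otimes\mathbf R^k$ be a $2\delta^2$-obstruction, with $\delta=0$ for type II and $0<\delta\le1/\sqrt2$ for type III. Number the equations so that $b_{11}>0$. For $i\sim j$, put $a_{ij}=\frac12q(W_iz^\circ-W_jz^\circ)\ge0$. This vanishes exactly for rigid pairs.

Since $\Gamma(z^\circ)$ has range $V$,

$$Lz^\circ=0\ \Longrightarrow\ L\zeta=0\qquad(L\in\mathbf R^k). \tag{3.7}$$

Thus some linear operator $\Phi$ on $\mathbf R^k$ maps each component of $z^\circ$ to that of $\zeta$. For small $t>0$, apply $G_t=(I-t^2\Phi^{\mathsf T}\Phi)^{1/2}$ to the components of $z^\circ$ and call the result $p$. For $D\ge2k$, form the orthogonal sum

$$H_D=\mathbf R^k\oplus(\mathbf R^k\otimes\mathbf R^D)\oplus\mathbf Re,\qquad\|e\|=1.$$

For each unit vector $v\in\mathbf R^D$, the tuple $z(v)=p+t\zeta\otimes v$ has Gram matrix $\Gamma(z^\circ)$ and is therefore admissible. Put

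$$\Sigma=\{x\in H_D:\|x-L_1p\|\le2t\|\zeta\|\|L_1\|\}.$$

We shall construct an instance in $H_D$, called the *decoy*, with two properties.

**(P1)** To each call one can attach at most $2m$ vectors $\phi\in\mathbf R^D$ as follows. Say that the call *misses* $v$ if all its vectors satisfy $\langle\phi,v\rangle\le\delta\|\phi\|$. For every unit $v$, some instance has $z(v)$ as a solution and agrees with the decoy on all calls that miss $v$.

**(P2)** There are a row vector $Y$, a number $\gamma>0$ and a function $\psi:H_D\to[0,\infty)$ such that $\psi\ge\gamma$ on $\Sigma$ and $\langle Yz,e\rangle\ge\psi(L_1z)-\operatorname{res}(z)$ for all $z$.

Here $t,Y,\gamma$ will not depend on $D$. In Steps 5 and 6 we take $D=2k$ and construct mappings that commute with the orthogonal group $\mathrm O(2k)$, acting on the factor $\mathbf R^{2k}$.

**Step 5.** *The decoy on a free class.*

For $i$ in the class and unit $v$, put

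$$w_{i,v}=W_i(p+\delta t\zeta\otimes v),\qquad\sigma_{i,v}=(1-\delta^2)t^2b_{ii}.$$

Direct expansion gives

$$\tfrac12\big(q(w_{i,v}-w_{j,v'})+\sigma_{i,v}+\sigma_{j,v'}\big)=a_{ij}+t^2b_{ij}(1-\delta^2\langle v,v'\rangle).$$

If a probability measure $\mu$ on this family gives mass $\alpha_i$ to the index $i$, then

$$Q(\mu)\ge\sum_{i,j}\alpha_i\alpha_j\big(a_{ij}+t^2(b_{ij}-\delta^2|b_{ij}|)\big). \tag{3.8}$$

We now shift mass as in [19]; compare [20]. For small $t$, the right side is strictly concave in the direction $e_i-e_j$ for every nonrigid pair. All its minimizers on the simplex therefore lie in $\Delta$. There it is at least $\frac12t^2q(W_\alpha\zeta)\ge0$, since $\zeta$ is a $2\delta^2$-obstruction. Thus $Q\ge0$, and $Q(\mu)=0$ forces $\alpha$ into the compact set

$$Z=\{\alpha\in\Delta:\alpha\text{ is supported in the class and }q(W_\alpha\zeta)=0\}.$$

Lemma 2.1 supplies a nonexpansive mapping with compatible graph. Define $\phi_i(w)$ by $\langle\phi_i(w),v\rangle=t[w,W_i(\zeta\otimes v)]$. Compatibility of $w$ means that, for all $i$ in the class,

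$$q(w-W_ip)+t^2b_{ii}\ge2\delta\|\phi_i(w)\|. \tag{3.9}$$

Attach the vectors $\phi_i(w)$ to the call that produces $w$. If this call misses $v$, then

$$q(w-W_iz(v))=q(w-W_ip)+t^2b_{ii}-2\langle\phi_i(w),v\rangle\ge0.$$

Since $z(v)$ is admissible, Kirszbraun's theorem gives (P1) for this class.

Suppose that the class contains the index $1$. We claim that $L_\alpha z^\circ\ne L_1z^\circ$ for $\alpha\in Z$. Otherwise (2.3), with $w=W_1z^\circ$, gives $W_\alpha z^\circ=W_1z^\circ$. Then (3.7) gives $b_{11}=q(W_\alpha\zeta)=0$, a contradiction.

It follows that, for small $t$, the points $L_\alpha p$ with $\alpha\in Z$ lie outside $\Sigma$. The mean $\int x_a\,d\mu$ has $\mathbf R^k$-component $L_\alpha p$, so the right side of (2.7) is positive for each $x\in\Sigma$. Hence the compatible values at $x$ include an open set, and we may choose one with nonzero $e$-coordinate. Extend it by Lemma 2.1, and replace the $e$-coordinate of the resulting mapping by its absolute value. This preserves nonexpansiveness and compatibility.

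Both properties are also preserved by averaging. Since $\Sigma$ is compact, an average of finitely many such mappings has $e$-coordinate nonnegative everywhere and at least some $\gamma>0$ on $\Sigma$. This gives (P2), with $Y=M_1$ and $\psi(x)=\langle T_1x,e\rangle$.

Finally, for every free class, replace $T$ by the Haar average of $O^{-1}TO$ over $O\in\mathrm O(2k)$. All the stated properties persist.

**Step 6.** *The decoy on a projective class.*

For $i,j$ in the class,

$$a_{ij'}=2\langle U_iz^\circ,X_iz^\circ-X_jz^\circ\rangle,\qquad b_{ij'}=2\langle U_i\zeta,X_j\zeta\rangle,\qquad b_{j'j'}=0.$$

By (2.6), $b_{ij'}\ge0$ whenever $a_{ij'}=0$. With $v,v'$ ranging over unit vectors, define

$$C_0=\operatorname{conv}\{X_j(p+\delta t\zeta\otimes v')\}_{j,v'},$$

$$C_1=\{x:\langle U_i(p+\delta t\zeta\otimes v),x\rangle\le\langle U_iz^\circ,X_iz^\circ\rangle\text{ for all }i,v\}.$$

The slack of constraint $(i,v)$ at generator $(j,v')$ is

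$$\tfrac12\big(a_{ij'}+t^2b_{ij'}(1-\delta^2\langle v,v'\rangle)\big).$$

For small $t$ it is nonnegative, and it vanishes only for $j\in S_i:=\{j:a_{ij'}=b_{ij'}=0\}$. Thus $C_0\subset C_1$.

Let $C$ be any closed convex $\mathrm O(2k)$-invariant set between $C_0$ and $C_1$. A call yields $x\in C$ and $g\in N_C(x)$. Attach to it the vectors $\phi_j,\phi_i'$ defined by

$$\langle\phi_j,v\rangle=t\langle g,X_j(\zeta\otimes v)\rangle,\qquad\langle\phi'_i,v\rangle=t\langle U_i(\zeta\otimes v),x\rangle.$$

The two inclusions give

$$\langle g,x-X_jp\rangle\ge\delta\|\phi_j\|,\qquad\langle U_ip,x\rangle+\delta\|\phi_i'\|\le\langle U_iz^\circ,X_iz^\circ\rangle. \tag{3.10}$$

If the call misses $v$, then

$$\langle g,X_jz(v)-x\rangle\le0,\qquad\langle U_iz(v),x-X_iz(v)\rangle\le0.$$

Take the closed convex hull of the points $X_jz(v)$ and of the points $x$ from all calls that miss $v$. Each corresponding $g$ is normal to this set at $x$. Since $a_{ij'}\ge0$, each $U_iz(v)$ is normal to it at $X_iz(v)$. This proves (P1) for the class. If the class does not contain $1$, take $C=C_0$.

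Otherwise, put $I_1=\{i:1\in S_i\}$. For $i\notin I_1$, implication (3.7) shows that $X_1z^\circ\notin\operatorname{conv}\{X_jz^\circ:j\in S_i\}$. Hence there is $\rho>0$, independent of small $t$, such that all constraints with $i\notin I_1$ are strict on

$$C_0'=\{x\in C_0:\|x-X_1p\|\le\rho\}.$$

Moreover, $U_1z^\circ$ is not in the span of $\{U_iz^\circ:i\in I_1\}$, because (3.7) would then give $b_{11}=2b_{11'}=0$. Choose $f^\circ\in\mathbf R^k$ orthogonal to this span with $\langle f^\circ,U_1z^\circ\rangle=1$, and put $f=G_t^{-1}f^\circ$. Then $\langle f,U_ip\rangle=0$ for $i\in I_1$, and $\langle f,U_1p\rangle=1$. By compactness, $C_0'+\kappa f\subset C_1$ for some $\kappa\in(0,1]$. We take

$$C=\operatorname{conv}\big(C_0\cup(C_0'+\kappa f-e)\big)-[0,\infty)e.$$

This set is closed, convex and invariant, and it lies between $C_0$ and $C_1$. All its normals have nonnegative $e$-coordinate.

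Let $y\in\Sigma$, $x=P_Cy$ and $g=y-x$. By (3.10), $\langle g-U_1p,x-X_1p\rangle\ge-t^2b_{11}/4$. These two vectors add up to $y-L_1p=O(t)$, so each is $O(t)$. In particular, $\langle g,f\rangle>0$ for small $t$. Write

$$x=(1-\theta)x'+\theta(x''+\kappa f-e)-se,$$

where $x'\in C_0$, $x''\in C_0'$, $\theta\in[0,1]$ and $s\ge0$. The $e$-coordinate shows that $\theta+s=O(t)$, so $\theta<1$ and $x'\in C_0'$ for small $t$. If $\langle g,e\rangle=0$, then $g$ is also normal to $C$ at $x'$. This is impossible, because $x'+\kappa f-e\in C$ and $\langle g,f\rangle>0$.

Thus $\psi(y)=\langle y-P_Cy,e\rangle$ is positive on the compact set $\Sigma$. Property (P2) follows with $Y=U_1$.

**Step 7.** *Passing to all $D\ge2k$.*

Fix $t$ and the mappings just constructed. Each linear isometry $\iota:\mathbf R^{2k}\to\mathbf R^D$ induces an isometry $H_{2k}\to H_D$. Define $T^{(D)}(\iota x)=\iota Tx$.

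To see that this is well defined, let $F\subset\mathbf R^{2k}$ be the smallest subspace such that the middle component of $x$ lies in $\mathbf R^k\otimes F$. Since $T$ commutes with the reflection in $F$, the middle component of $Tx$ also lies in $\mathbf R^k\otimes F$. If $\iota x=\iota'x'$, there is $O\in\mathrm O(2k)$ with $x'=Ox$ and $\iota'O=\iota$ on $F$. Hence $\iota'Tx'=\iota Tx$.

A point of $H_D$ involves at most $k$ directions of $\mathbf R^D$, so any two points lie in the range of one $\iota$. Nonexpansiveness, the inequalities $\langle g,x'-x\rangle\le0$ that characterize projections, (3.9), (3.10) and the bounds on $\psi$ each involve at most two graph points. They therefore hold in $H_D$. The arguments above now give (P1) and (P2) with the same constants.

**Step 8.** *The lower bounds.*

Put $\omega=2t^2\|\zeta\|^2/\gamma$ and $u=p-\omega Y^{\mathsf T}e$. Let $\mathbb B$ have center $u$ and squared radius $\|u-p\|^2+t^2\|\zeta\|^2$. It contains every $z(v)$, and its points are characterized by

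$$\|z-p\|^2+2\omega\langle Yz,e\rangle\le t^2\|\zeta\|^2.$$

Suppose that $z\in\mathbb B$ has residual at most $\gamma/4$ for the decoy. Then (P2) gives

$$\|z-p\|^2+2\omega\psi(L_1z)\le2t^2\|\zeta\|^2.$$

As $\psi\ge0$, we get $L_1z\in\Sigma$. The left side is then at least $4t^2\|\zeta\|^2$, a contradiction. So the decoy has no $\gamma/4$-solution in $\mathbb B$. A dilation independent of $D$ puts $\mathbb B$ inside the unit ball and turns $\gamma/4$ into a constant $\varepsilon_0$.

Run a method on the decoy for at most $N$ calls, and add $m$ calls to evaluate the residual of its output. At most $2m(N+m)$ vectors are attached to these calls. If all the calls miss $v$, the method behaves identically on the instance supplied by (P1). That instance has a solution in $\mathbb B$, and the method fails on it.

If $2m(N+m)<D$, we can choose $v$ orthogonal to all the attached vectors. This gives the linear bound.

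If $\delta>0$, choose $v$ uniformly on the sphere. The cap $\{v:\langle\phi,v\rangle>\delta\|\phi\|\}$ has measure at most $\exp(-\delta^2D/2)$ [21, Lemma 2.2]. Averaging over $v$ and over the random choices of the method, we find an instance on which it succeeds with probability at most $2m(N+m)\exp(-\delta^2D/2)$. This gives the exponential bound.

Finally, $\dim H_D=k(D+1)+1$, and a method for a larger space yields one for $H_D$. Indeed, keep the convex sets, compose the free mappings with the orthogonal projection onto $H_D$, and project the output. The bounds therefore hold for all large $n$. □

We next show that all three types occur, even when solutions are unique.

**Theorem 3.2.** *From a noncomplete graph $G$ with stability number $s(G)$ and an integer $\kappa\ge2$, one can construct in polynomial time a scheme with rational coefficients such that:*

*(i) every instance has at most one solution;*

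*(ii) the type is I, II or III according as $\kappa<s(G)$, $\kappa=s(G)$ or $\kappa>s(G)$;*

*(iii) the lower bounds of Theorem 3.1 hold, for a smaller $\varepsilon_0$, even when $\mathbb B$ is the whole unit ball.*

*In particular, deciding whether a rational scheme has type I is NP-hard.*

*Proof.* Let $G$ have $r$ vertices and adjacency matrix $A_G$. As in [22], put $\Theta=\kappa(I+A_G)-\mathbf 1\mathbf 1^{\mathsf T}$. By the Motzkin–Straus theorem [19], the minimum of $\alpha^{\mathsf T}\Theta\alpha$ on the simplex is $\kappa/s(G)-1$.

The unknowns are $x_0,\dots,x_r$, $y_1,\dots,y_r$ and $y_1',\dots,y_r'$. Write $x=(x_1,\dots,x_r)$. All classes are free. First impose

$$Ty_i=y_i'\quad(1\le i\le r),$$

$$S_{ij}(\kappa x_0+y_i')=y_i,\qquad S_{ij}(\kappa x_0+y_j')=y_j\quad(1\le i<j\le r).$$

Then impose the following equations, in which each asterisk stands for a new mapping:

$$\begin{gathered}*(0)=y_i-x_i-\tfrac14(\Theta x)_i,\qquad *(0)=y_i'-x_i+\tfrac14(\Theta x)_i\quad(1\le i\le r),\\ *(x_i)=x_j,\qquad *(x_i\pm x_j)=x_i\mp x_j\quad(0\le i,j\le r,\ i\ne j).\end{gathered} \tag{3.11}$$

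Admissibility means that $\|y_i-y_j\|=\|y_i'-y_j'\|$ for all $i,j$. Thus every pair within a class is rigid. Orthonormal tuples are admissible, so $V=\mathbf R^k$.

Consider a tuple $\zeta$ with $b_{ii}\ge0$ for all the equations (3.11). This holds exactly when its components $x_0,\dots,x_r$ are orthogonal with a common length $\varrho$, and $y=(I+\Theta/4)x$ and $y'=(I-\Theta/4)x$. The matrix $(b_{ij})$ is then zero on the classes in (3.11), and it equals $\varrho^2\Theta$ on the class of $T$. On the classes of the $S_{ij}$, its entries have the form $\varrho^2(\kappa^2-\Theta_{ab})$, which is positive if $\varrho>0$.

Hence a $\delta$-obstruction exists exactly when the matrix $(\Theta_{ij}-\delta|\Theta_{ij}|)$ is copositive. Since $\Theta$ has positive diagonal, this holds for some $\delta>0$ exactly when $\Theta$ is strictly copositive. Assertion (ii) follows, and so does NP-hardness, by reduction from the stable set problem.

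By (3.3), the difference of two solutions has $b_{ij}\ge0$ on all rigid pairs. Since $\Theta$ has an entry $-1$, this forces $\varrho=0$ and proves (i). The limit argument of Step 2 then shows that, in the unit ball, points of small residual are close to the solution, uniformly over instances and dimensions. Projecting such a point onto any ball containing the solution keeps its residual small. A method for the unit ball thus gives one for every $\mathbb B$, which proves (iii). □

We now return to (1.1). Its unknowns are $x,y$ and $f_1=A_1y$, $f_2=A_2x$. Put

$$a=x-y,\qquad n_1=-a-\lambda_1f_1,\qquad n_2=a-\lambda_2f_2.$$

If $A_i:H\to H$ is $\hat\alpha_i$-inverse strongly monotone, the diagonal entries $b_{ii}$ that are not identically zero are positive multiples of

$$\langle n_1,x\rangle,\quad\langle n_2,y\rangle,\quad\langle f_1,y-\hat\alpha_1f_1\rangle,\quad\langle f_2,x-\hat\alpha_2f_2\rangle. \tag{3.12}$$

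For upper bounds it is enough that the mappings be defined on $C$, since the associated nonexpansive mappings can be composed with $P_C$.

**Corollary 3.1.** *Consider finitely many systems (1.1) that share $x$ and satisfy $0<\lambda_i\le2\hat\alpha_i$, together with $Sx=x$ for a strict pseudocontraction $S$. This scheme, which includes the problem of [1], has type I.*

*Proof.* For each system, the sum of (3.12) with weights $1,1,\lambda_1,\lambda_2$ is

$$-\|a\|^2+\langle\lambda_2f_2-\lambda_1f_1,a\rangle-\sum_i\lambda_i\hat\alpha_i\|f_i\|^2\le-\Big(1-\sum_i\frac{\lambda_i}{4\hat\alpha_i}\Big)\|a\|^2\le0.$$

So if the four quantities are nonnegative, they vanish. The equation $Sx=x$ has $b_{ii}=0$. □

**Corollary 3.2.** *Verma's system, namely (1.1) with $A_1=A_2$ an $\hat\alpha$-inverse strongly monotone mapping of $H$ and $\lambda_1,\lambda_2>0$, has type I if*

$$\frac1{\lambda_1}+\frac1{\lambda_2}\ge\frac1{\hat\alpha},$$

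*and type III otherwise.*

*Proof.* Put $h=1/\lambda_1+1/\lambda_2$ and $f=f_2-f_1$. Admissibility means that

$$\langle n_1,a\rangle\ge0\ge\langle n_2,a\rangle,\qquad\langle f,a\rangle\ge\hat\alpha\|f\|^2.$$

It implies $\langle f,a\rangle\ge h\|a\|^2$, and hence

$$\hat\alpha\|f-ha\|^2\le(1-\hat\alpha h)\langle f,a\rangle.$$

Suppose that $\hat\alpha h\ge1$. Then $f=ha$, and $a=f=0$ if $\hat\alpha h>1$. In either case the linear relations $a=\hat\alpha f$ and $n_1/\lambda_1=n_2/\lambda_2=:\nu$ hold on $V\otimes H$. Put $\theta_i=\lambda_i/(\lambda_1+\lambda_2)$. Then $\theta_1f_1+\theta_2f_2=-\nu$ and

$$y-\hat\alpha f_1=x-\hat\alpha f_2=\theta_1y+\theta_2x+\hat\alpha\nu.$$

The sum of (3.12) with weights $\theta_2/\lambda_1,\theta_1/\lambda_2,\theta_1,\theta_2$ is therefore $-\hat\alpha\|\nu\|^2$. So there is no $0$-obstruction.

If $\hat\alpha h<1$, choose $\theta$ with $\hat\alpha/\lambda_1<\theta<1-\hat\alpha/\lambda_2$, and take the scalar tuple

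$$(x,y,f_1,f_2)=(1-\theta,-\theta,-1/\lambda_1,1/\lambda_2).$$

It has $n_1=n_2=0$, so $(b_{ij})$ vanishes on the projective class. It is admissible with $\langle f,a\rangle>\hat\alpha\|f\|^2$, so the two equations for $A$ do not form a rigid pair. The last two quantities in (3.12) are positive. Hence this tuple is a $1$-obstruction. □

**Remark 3.1.** Type II requires a repeated free mapping. Indeed, if $(i,j)$ is a rigid projective pair, then $a_{ij}=a_{ij'}+a_{ji'}$ shows that $(i,j')$ and $(j,i')$ are rigid. For a $0$-obstruction, (2.6) then gives $b_{ij}=b_{ij'}+b_{ji'}\ge0$. If no free mapping is repeated, every $0$-obstruction is therefore a $1$-obstruction.

**Remark 3.2.** The results count calls only, so the centroids and maximizers in Step 3 are not charged. The exponent in Theorem 3.1(i) is not claimed to be optimal, and the linear lower bound is proved only for deterministic methods. The prescribed ball is part of the task: a type III system, such as $y=Tx$, may have solutions elsewhere that are easy to find. Theorem 3.2(iii) shows that both lower bounds also occur when the ball serves only to fix the scale.
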